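# The Price of Curvature in Online Change Point Detection on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes in a manifold-valued data stream are often detected by monitoring its Karcher mean. We determine how fast this can be done and what curvature costs. Our results are sharp up to constant factors for small changes on Hadamard manifolds with curvature bounded below. They hold in any dimension and assume only second moments. The minimax delay equals the Euclidean one and can be far shorter than the time needed to estimate the new mean. Curvature is paid for in pre-change data: once it is appreciable at the scale of the noise, every detector needs a burn-in long enough to estimate the old mean. No such requirement exists in flat space. An online algorithm based on Riemannian stochastic gradient descent attains both bounds, with a distribution-free threshold. We also solve the problem for detectors that must ignore changes preserving the mean. There, the burn-in needed for the Euclidean delay grows linearly with the curvature.

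## 1. Introduction

An online change point detection (CPD) method is judged by its false alarm rate and its delay. When the pre-change distribution is unknown, a third quantity matters: the *burn-in*, the number of samples that the method must see before it can recognize a change.

Wang, Borsoi and Richard (2024) proposed a general CPD method for Riemannian manifolds. It tracks the Karcher mean with a slow and a fast Riemannian stochastic gradient descent (R-SGD), and raises an alarm when the two estimates separate. Their bounds are informative when the jump exceeds the total standard deviation of the data. They point out two limitations. The slow estimate must converge before the change, and curvature may lengthen the delay. This leaves open whether these are limitations of one algorithm or of the problem.

The question matters most in high dimension, as in their experiment with $93\times93$ covariance descriptors. In Euclidean space with noise covariance $\Sigma$, estimating a mean within $\Delta$ takes about $\operatorname{tr}\Sigma/\Delta^2$ samples. Detecting a jump of size $\Delta$ takes only $\|\Sigma\|_F/\Delta^2$ samples on each side of the change. For isotropic noise, the gain is the square root of the dimension. Non-positive curvature never makes estimation harder (Sturm, 2003), so one might expect the same for detection. We show that this is false.

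Let $\sigma^2$ and $s$ bound the trace and the Frobenius norm of the covariance. Let $\kappa<0$ bound the curvature from below, and put $q=|\kappa|\sigma^2$. For small jumps and a fixed false alarm level, we obtain the following orders.

| Setting | Optimal delay | Burn-in needed to attain it |
|---|---|---|
| Euclidean spaces (known) | $s/\Delta^2$ | $s/\Delta^2$ |
| Hadamard manifolds | $s/\Delta^2$ | $(s+\min\{1,q^2\}\sigma^2)/\Delta^2$ |
| Same, ignoring changes that preserve the mean | $s/\Delta^2$ | $(s+\min\{q,q^2\}\sigma^2)/\Delta^2$ |

The paper makes three contributions.

1. **An optimal detector.** We lift each sample to the tangent spaces at several points of an R-SGD trajectory. We prove that these lifts reveal a change of the Karcher mean, however strong the curvature (Theorem 4.1). This gives false alarm and detection guarantees (Theorems 4.2 and 4.3).

2. **Matching lower bounds.** We construct smooth Hadamard manifolds on which a change is invisible until the old mean can be estimated. This yields the last two rows of the table, without logarithmic gaps. Our main result, Theorem 4.4, is also sharp in the false alarm level.

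3. **Positive definite matrices.** We show that detection can be as hard as estimation on the manifold of symmetric positive definite (SPD) matrices itself (Proposition 5.1).

## 2. Related work

**CPD on manifolds:** The method of Wang et al. (2024) extends NEWMA (Keriven et al., 2020), and Wang et al. (2025) give a variant based on robust centroids. Asymptotic inference for Fréchet means and variances was developed by Bhattacharya & Patrangenaru (2005), Dubey & Müller (2020) and Jiang et al. (2024). Zhang et al. (2026) and Boniece et al. (2026) monitor the whole distribution of dependent metric-space data. Their guarantees are asymptotic and are expressed through kernel or energy discrepancies. Finite-sample estimation bounds for Karcher means (Sturm, 2003; Brunel & Serres, 2025) lead to delays of order $\sigma^2/\Delta^2$. We know of no earlier bound below this order on general Hadamard manifolds, and of no curvature-dependent lower bound for detection.

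**Euclidean testing:** The role of $\|\Sigma\|_F$ is classical (Ingster & Suslina, 2003; Chen & Qin, 2010; Blanchard & Fermanian, 2023). The last stage of our detector is a Euclidean test assembled from known devices. These are a projection learned by sample splitting (Kim & Ramdas, 2024) and a vote over blocks, as in heavy-tailed CPD (Li et al., 2023; Tang et al., 2026). Testing can be nearly as hard as estimation in Euclidean space when the null hypothesis is a non-smooth set of means (Blanchard et al., 2018). In our main theorem, the null hypothesis is simply that nothing changes.

**Riemannian optimization:** The geometric constant $\zeta$ used below appears in the rates of Zhang & Sra (2016). Criscitiello & Boumal (2022; 2023) showed that negative curvature increases oracle complexity. Our lower bounds concern samples and allow unlimited computation. Chang & Hu (2026) study the effect of curvature on minimax estimation for manifold-valued curves.

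Our upper bound adapts the regret argument for online gradient descent (Zinkevich, 2003). Our lower bound combines warped products (Bishop & O'Neill, 1969), convex functions built on a packing (Feldman, 2016), and the random coding idea behind wiretap codes (Wyner, 1975).

## 3. Background

A *Hadamard manifold* $\mathcal M$ is a complete, simply connected Riemannian manifold of non-positive sectional curvature. We assume that its curvature is at least $\kappa<0$. We write $k=\sqrt{|\kappa|}$, $d$ for the distance, and $\log_y=\exp_y^{-1}$.

We use two standard comparison facts (Karcher, 1977). First, $\log_y:\mathcal M\to T_y\mathcal M$ is 1-Lipschitz. Second, $f_x=\frac12d^2(\cdot,x)$ is smooth, $\nabla f_x(y)=-\log_yx$, and
$$I\preceq\operatorname{Hess}f_x(y)\preceq\zeta(\kappa,d(y,x))\,I,\qquad \zeta(\kappa,r)=kr\coth(kr)\le1+\min\{kr,k^2r^2\}.\tag{1}$$

A law $P$ with finite second moment has a unique *Karcher mean* $m_P$, the minimizer of $\mathbb E_Pf_x$. Let $b_P(y)$ and $\Sigma_P(y)$ be the mean and covariance of $\log_yx$ under $P$. The *covariance* of $P$ is $\Sigma_P=\Sigma_P(m_P)$, and its trace is the Karcher variance. The two facts give
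$$b_P(m_P)=0,\qquad\langle b_P(y),\log_ym_P\rangle\ge d^2(y,m_P),\qquad\operatorname{tr}\Sigma_P(y)\le\operatorname{tr}\Sigma_P.\tag{2}$$

## 4. Proposed method

### 4.1. Problem background

We observe independent points $x_1,x_2,\dots$ of $\mathcal M$, with
$$x_t\sim P_1\quad(t<t_r),\qquad x_t\sim P_2\quad(t\ge t_r).\tag{3}$$
The change point $t_r$ and the two laws are unknown. The laws have Karcher means $m_1,m_2$ and belong to the class
$$\mathcal P=\{P:\ \operatorname{tr}\Sigma_P\le\sigma^2,\ \|\Sigma_P\|_F\le s,\ \|\Sigma_P\|\le v\},$$
where $\|\cdot\|$ is the operator norm. We assume $0<v\le s\le\sigma\sqrt v$, as these relations hold among the three norms of any nonzero covariance. No bound on the dimension or on the support is imposed.

A *detector* decides at each time $t$, from $x_1,\dots,x_t$ and possibly independent randomness, whether to raise an alarm. It may know $\mathcal M$ and all the parameters. Fix $\Delta>0$ and $0<\alpha\le1/4$.

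**Definition 1 (Reliability).** A detector is *reliable with burn-in $N$ and delay $B$* if:

- (i) for every i.i.d. stream with law in $\mathcal P$, each window of $B$ consecutive times contains an alarm with probability at most $\alpha$;
- (ii) whenever $d(m_1,m_2)\ge\Delta$ and $t_r>N$, the window $[t_r,t_r+B)$ contains an alarm with probability at least $3/4$.

The pair $(N,B)$ is *feasible* if every Hadamard manifold with curvature at least $\kappa$ has such a detector.

Condition (i) is a window criterion of the type used by Lai (1998). It implies an average run length of at least $B/(4\alpha)$. Replacing $3/4$ by a larger fixed probability below one changes only constants.

**Definition 2 (Specificity).** A reliable detector is *specific* if (i) also holds for all streams (3) with $m_1=m_2$. *Specifically feasible* pairs are defined accordingly.

We use the notation
$$q=|\kappa|\sigma^2,\qquad\theta=\min\{q,\sqrt q\},\qquad\bar\theta=\min\{q,1\},\qquad\ell=\log(1/\alpha),$$
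$$B_*=\frac{s\sqrt\ell+v\ell}{\Delta^2},\qquad N_*=\frac{\sigma^2}{\Delta^2},\qquad\Delta_0=\sqrt v\,\min\{q,q^{-1/2}\}.$$
Here $\theta$ is of the order of $\zeta(\kappa,\sigma)-1$. The quantities $B_*$ and $N_*$ are the Euclidean sample sizes for testing and for estimation.

### 4.2. The algorithm

By (2), the change moves the expectation of $\log_{m_1}x$ by at least $d(m_1,m_2)$. If $m_1$ were known, the problem would therefore be Euclidean. Replacing $m_1$ by an estimate is costly, because curvature can amplify the estimation error by a factor of order $\theta$. We avoid this loss by using several base points.

#### 4.2.1. Online estimation

Set $y_1=x_1$ and run R-SGD with a step size that first decreases and then stays constant:
$$y_t=\exp_{y_{t-1}}\!\big(\eta_t\log_{y_{t-1}}x_t\big),\qquad\eta_t=1/\min\{t,n\},\qquad2\le t\le2n.\tag{4}$$
Draw $\tau_1,\dots,\tau_R$ independently and uniformly from $\{n,\dots,2n-1\}$. Keep the *anchors* $a_j=y_{\tau_j}$, and define
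$$\phi(x)=R^{-1/2}\big(\log_{a_1}x,\dots,\log_{a_R}x\big)\in\textstyle\bigoplus_jT_{a_j}\mathcal M.\tag{5}$$

#### 4.2.2. An adaptive CPD

Cut the times after $2n$ into consecutive *frames*, each made of $L$ blocks of $M$ samples. Let $\phi_{f,i}$ be the average of $\phi(x_t)$ over block $i$ of frame $f$, and let $\bar\phi_f$ be its average over the frame. At the end of frame $f\ge5$, compute
$$u=\bar\phi_{f-1}-\bar\phi_{f-3},\qquad z_i=\phi_{f,i}-\phi_{f-4,i},\qquad g_f=\#\{i\le L:\langle u,z_i\rangle>0\}.\tag{6}$$
The vector $u$ proposes a direction of change, and the $z_i$ vote on it. Frame $f-2$ is left out because it may contain the change.

> **Algorithm 1. Anchored online CPD**
>
> **Input:** the stream $\{x_t\}$ and positive integers $n,R,L,M$.
>
> 1. Draw $\tau_1,\dots,\tau_R$, run (4), and store the anchors.
> 2. For each later frame $f$, compute the block averages of (5).
> 3. At the end of each frame $f\ge5$, raise an alarm if $g_f\ge3L/4$.

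### 4.3. Theoretical analysis

We first study the anchors, then the error probabilities, and finally optimality. The proofs are in Appendix A.

#### 4.3.1. Non-asymptotic behavior of the R-SGD anchors

Given the anchors, let $\mu=\mathbb E_{P_2}\phi-\mathbb E_{P_1}\phi$ be the shift in the features.

**Theorem 4.1.** *Suppose that $t_r>2n$, $\delta=d(m_1,m_2)>0$ and $R\ge1+q$. Put $\epsilon=\sigma/\sqrt n$. Then*
$$\mathbb E\,(0.4\,\delta-\|\mu\|)_+\le7\epsilon+2(\delta^{-1}+k)\epsilon^2.\tag{7}$$
*If $\delta\le\sigma$, the left side is also at most $(9\theta+\delta/\sigma)\epsilon$.*

The factor $\theta$ does not appear in (7). The reason is that the pre-change trajectory stays near $m_1$, so the average drift of $P_1$ toward $m_2$ along it is small. The drift of $P_2$ toward $m_2$ is large at those same points. This compares vectors only within one tangent space at a time.

#### 4.3.2. Performance guarantee

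**Theorem 4.2.** *For every i.i.d. stream on $\mathcal M$, with no moment assumption, and every $f\ge5$,*
$$\mathbb P(g_f\ge3L/4)\le e^{-L/8}.$$

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $R\ge1+q$ and*
$$M\ge C\Big(\frac{v+s/\sqrt L}{\Delta^2}+1+q\Big).\tag{8}$$
*Assume either*

- (a) $n\ge C(1+k\Delta)N_*$, *or*
- (b) $q\le1$ *and* $n\ge C(q^2N_*+\sigma^2/v)$.

*If $d(m_1,m_2)\ge\Delta$ and $t_r>2n+2LM$, then Algorithm 1 raises an alarm in $[t_r,t_r+3LM)$ with probability at least $3/4$.*

Theorem 4.3 holds for every $\Delta>0$. The term $1+q$ in (8) comes only from moving the covariances to the anchors. It can be dropped if the bounds $s$ and $v$ hold at every base point, and it is absorbed by the first term when $\Delta\le\Delta_0$.

#### 4.3.3. Minimax optimality

**Theorem 4.4 (Main theorem).** *There are absolute constants $c,C>0$ such that the following holds whenever $\Delta\le c\Delta_0$ and $1\le B\le N$.*

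1. *If $B\ge CB_*$ and $N\ge C\bar\theta^2N_*$, then $(N,B)$ is feasible. Algorithm 1 is reliable with*
$$n=\lfloor N/6\rfloor,\quad R=\lceil1+q\rceil,\quad L=\lceil8\log(6/\alpha)\rceil,\quad M=\lfloor B/(3L)\rfloor.$$
2. *If $B\le cB_*$ or $N\le c\bar\theta^2N_*$, then $(N,B)$ is not feasible.*

This settles, for small jumps, the two questions raised by Wang et al. (2024). Curvature need not lengthen the delay. On the other hand, as soon as $q\gtrsim1$, every algorithm must wait as long as it takes to estimate the pre-change mean within $\Delta$. The ratio of this burn-in to the Euclidean one can be arbitrarily large. The curvature lower bound uses finitely supported laws in a ball of radius $\sigma$, so it is not an effect of heavy tails.

**Theorem 4.5.** *Fix $\alpha$. There are $c,C>0$, depending only on $\alpha$, such that the following holds whenever $\Delta\le c\Delta_0$ and $1\le B\le N$.*

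1. *$(N,B)$ is specifically feasible if $B\ge CN_*$, or if both $B\ge Cs/\Delta^2$ and $N\ge C\theta^2N_*$.*
2. *$(N,B)$ is not specifically feasible if $B\le cs/\Delta^2$, or if both $B\le cN_*$ and $N\le c\theta^2N_*$.*

For large $q$ this is an abrupt transition. When $N_*\lesssim N\ll qN_*$, the optimal delay is of order $N_*$. It is attained by the distance between two R-SGD estimates, a restarted version of the statistic of Wang et al. (2024). When $N$ passes the order $qN_*$, the optimal delay drops to $s/\Delta^2$.

## 5. Application to specific manifolds

### 5.1. Euclidean spaces

Here $\log_yx=x-y$, so the anchors cancel in (6) and we may take $n=R=1$. Theorem 4.2 and inequality (13) below then give a reliable detector with $N$ and $B$ both of order $B_*+\ell$. The additional burn-in in Theorem 4.4 is thus due entirely to curvature.

### 5.2. The manifold of SPD matrices

Give the SPD matrices the affine-invariant distance $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. The curvature lies in $[-1/2,0]$, and $\log_ax$ is represented isometrically by the matrix $\log(a^{-1/2}xa^{-1/2})$. Our upper bounds apply with $q=\sigma^2/2$. The Euclidean guarantee fails on this manifold too.

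**Proposition 5.1.** *Let $p\ge2$, $\sigma\ge6p\log p$, $v=2\sigma^2/p^2$, $s=\sigma\sqrt v$ and $\Delta=\sigma/\sqrt{2p}$. On the $2p\times2p$ SPD matrices, every reliable detector has $N+B\ge p=N_*/2$.*

With the same $\sigma,s,v,\Delta$, a burn-in and a delay of order $\ell$ suffice in any Euclidean space, whatever the value of $p$.

## 6. Discussion

We have determined the minimax delay and burn-in for detecting a small change of the Karcher mean on Hadamard manifolds. Detection can be as fast as in flat space, but it requires a longer history. The results have the following limitations.

- Optimality is proved for $\Delta\le c\Delta_0$ and $B\le N$. Theorem 4.5 does not track the dependence on $\alpha$.
- The sharp lower bounds are worst-case over manifolds with a given curvature bound, and the hard manifold depends on the parameters. Proposition 5.1 needs widely dispersed matrices and does not locate the exact threshold for the SPD manifold.
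- We assume independent samples and exact exponential and logarithm maps. Positively curved spaces, such as Grassmann manifolds, are not covered. Constants are not optimized, and we report no experiments.

## A. Proofs of the main results

Write $b_i=b_{P_i}$, $G=b_2-b_1$ and $\delta=d(m_1,m_2)$. The symbol $\lesssim$ hides absolute constants that do not depend on $C$. Note that $v\le\sigma^2$, and that $\Delta\le\Delta_0$ implies
$$(1+q)\Delta^2\le2v,\qquad\Delta/\theta\le\sqrt v\,\min\{1,1/q\}.\tag{9}$$

We first recall Sturm's recursion. Let $y^+=\exp_y(\eta\log_yx)$ with $\eta\in[0,1]$, where $x\sim P\in\mathcal P$ is independent of $y$, and put $m=m_P$. Strong convexity and the Lipschitz property of $\log_m$ give
$$d^2(y^+,m)\le(1-\eta)d^2(y,m)+\eta\,d^2(x,m)-\eta(1-\eta)d^2(x,y)\le\|(1-\eta)\log_my+\eta\log_mx\|^2.$$
Hence $\mathbb Ed^2(y^+,m)\le(1-\eta)^2\,\mathbb Ed^2(y,m)+\eta^2\sigma^2$. By induction, the iterates (4) satisfy
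$$\mathbb E\,d^2(y_t,m)\le\sigma^2/\min\{t,n\}\tag{10}$$
whenever the samples are independent and their laws lie in $\mathcal P$ with common Karcher mean $m$.

**Lemma A.1.** *Let $P\in\mathcal P$ and $r=d(y,m_P)$. Then*
$$\|b_P(y)\|\le3\sqrt{1+q}\,r,\qquad\|\Sigma_P(y)\|\le2v+8(1+q)r^2,\qquad\|\Sigma_P(y)\|_F\le2s+8(1+q)r^2.$$

*Proof.* Let $\Gamma$ be parallel transport from $m=m_P$ to $y$. Put $\rho=d(m,x)$ and
$$e=\log_yx-\log_ym-\Gamma\log_mx.$$
Integrating $\operatorname{Hess}f_x-I$ along the geodesic from $m$ to $y$ gives $\|e\|\le rk(\rho+r)$, by (1). The Lipschitz property gives $\|e\|\le2\rho$. Use the first bound when $r\le\rho$ and the second otherwise. Then $\|e\|\le2r\max\{1,k\rho\}$, so $\mathbb E\|e\|^2\le4(1+q)r^2$. The claims follow from $b_P(y)=\log_ym+\mathbb Ee$ and $\Sigma_P(y)\preceq2\Gamma\Sigma_P\Gamma^*+2\mathbb E[e\otimes e]$. ∎

**Lemma A.2.** *We have $\|G(m_1)\|\ge\delta$. If $\delta\le\sigma$ and $r=d(y,m_1)\le\sigma$, then*
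$$\big|\,\|G(y)\|-\|G(m_1)\|\,\big|\le9\theta r.$$

*Proof.* The first claim follows from (2). At each point $z$ of the geodesic from $m_1$ to $y$, we have $\mathbb E_{P_i}d^2(z,x)\le9\sigma^2$ for $i=1,2$. By (1), both operators $\mathbb E_{P_i}\operatorname{Hess}f_x(z)$ lie between $I$ and $(1+9\theta)I$. Their difference is the covariant derivative of $G$, which therefore has norm at most $9\theta$. ∎

### A.1. Theorem 4.1

Let $V(y)=\sqrt{d^2(y,m_2)+\delta^2}$ and $U(y)=-\nabla V(y)=\log_ym_2/V(y)$. Then $\|U\|\le1$, and (1) gives
$$\operatorname{Hess}V\preceq V^{-1}\operatorname{Hess}f_{m_2}\preceq HI,\qquad H=\delta^{-1}+k.$$
For $n\le t<2n$, Taylor's formula along the step (4) yields
$$V(y_{t+1})\le V(y_t)-\frac1n\langle U(y_t),\log_{y_t}x_{t+1}\rangle+\frac H{2n^2}d^2(y_t,x_{t+1}).$$
Summing, and using that $V$ is 1-Lipschitz, we get
$$\frac1n\sum_{t=n}^{2n-1}\langle U(y_t),\log_{y_t}x_{t+1}\rangle\le d(y_n,y_{2n})+\frac H{2n^2}\sum_{t=n}^{2n-1}d^2(y_t,x_{t+1}).$$
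The right side is non-negative. By (10), $\mathbb Ed^2(y_t,x_{t+1})\le4\sigma^2$, and the right side has expectation at most $2\epsilon+2H\epsilon^2$.

We make two replacements on the left side.

- Replace $\log_{y_t}x_{t+1}$ by $b_1(y_t)$. The error is an average of $n$ martingale differences, each of variance at most $\sigma^2$ by (2). Its $L^1$ norm is at most $\epsilon$.
- Replace the average over $t$ by the average over the anchors. By Lemma A.1 and (10), the error has $L^2$ norm at most $\sqrt{9(1+q)\epsilon^2/R}\le3\epsilon$.

Therefore
$$\mathbb E\Big(\frac1R\sum_j\langle U(a_j),b_1(a_j)\rangle\Big)_+\le6\epsilon+2H\epsilon^2.\tag{11}$$
On the other hand, (2) gives, for every $y$,
$$\langle U(y),b_2(y)\rangle\ge\frac{d^2(y,m_2)}{V(y)}\ge V(y)-\delta\ge(\sqrt2-1)\delta-d(y,m_1).$$
Finally,
$$\|\mu\|\ge\frac1R\sum_j\|G(a_j)\|\ge\frac1R\sum_j\langle U(a_j),b_2(a_j)-b_1(a_j)\rangle.$$
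Together with (11) and $\mathbb Ed(a_j,m_1)\le\epsilon$, this proves (7).

Now let $\delta\le\sigma$. For every $y$ we have $\|G(y)\|\ge\delta-(9\theta+\delta/\sigma)d(y,m_1)$. This follows from Lemma A.2 when $d(y,m_1)\le\sigma$, and otherwise the right side is negative. Averaging over the anchors proves the second claim. ∎

### A.2. Theorem 4.2

Condition on the anchors and on $u$. The $z_i$ are independent, and each is symmetric, being the difference of two i.i.d. vectors. Each event $\langle u,z_i\rangle>0$ thus has probability at most $1/2$. Hoeffding's inequality gives the result. ∎

### A.3. Theorem 4.3

For independent vectors $u,z$ with covariances $S_u,S_z$,
$$\operatorname{Var}\langle u,z\rangle=\langle S_z\mathbb Eu,\mathbb Eu\rangle+\langle S_u\mathbb Ez,\mathbb Ez\rangle+\operatorname{tr}(S_uS_z).\tag{12}$$

Let $t_r$ lie in frame $f-2$. Then $f\ge5$, and frame $f$ ends in $[t_r,t_r+3LM)$. Condition on the anchors. Let $S_i$ be the covariance of $\phi$ under $P_i$, and put $S=S_1+S_2$. The vectors $u$ and $z_i$ are independent, with mean $\mu$ and covariances $S/(LM)$ and $S/M$. Apply Chebyshev's inequality to each $\langle u,z_i\rangle$, and then Markov's inequality to $L-g_f$. This gives
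$$\mathbb P(g_f<3L/4\mid\text{anchors})\le\frac{8\|S\|}{M\|\mu\|^2}+\frac{4\|S\|_F^2}{LM^2\|\mu\|^4}.\tag{13}$$

**The signal.** We claim that $\mathbb E(0.4\delta-\|\mu\|)_+\le11\delta/\sqrt C$.

- Under (a), $\epsilon\le\Delta/\sqrt C$ and $k\epsilon^2\le\Delta/C$. Apply (7).
- Under (b) with $\delta>\sigma$, we have $\epsilon\le\delta/\sqrt C$ and $k\epsilon\le1$. Apply (7).
- Under (b) with $\delta\le\sigma$, we have $\theta\epsilon\le\Delta/\sqrt C$ and $\epsilon\le\sigma/\sqrt C$. Apply the second bound of Theorem 4.1.

By Markov's inequality and (10), with probability $1-O(C^{-1/2})$ we have both
$$\|\mu\|\ge\delta/4,\qquad\frac1R\sum_jd^2(a_j,m_1)\le C\epsilon^2.\tag{14}$$

**The noise.** Write $\Sigma_{P_i}(a_j)=A_jA_j^*$, where $A_j^*$ sends a tangent vector $h$ to the function $\langle h,\log_{a_j}x-b_i(a_j)\rangle\in L^2(P_i)$. Then $S_i$ has the same nonzero eigenvalues as $R^{-1}\sum_jA_j^*A_j$. Its operator and Frobenius norms are therefore at most the averages of those of the $\Sigma_{P_i}(a_j)$.

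The quantity $(1+q)C\epsilon^2$ is at most $(1+q)\delta^2$ under (a), and at most $2v$ under (b). On the event (14), Lemma A.1 thus gives
$$\|S\|\lesssim v+(1+q)\delta^2,\qquad\|S\|_F\lesssim s+(1+q)\delta^2.$$
By (8), the right side of (13) is then $O(1/C)$. Taking $C$ large completes the proof. ∎

### A.4. Upper bounds in Theorems 4.4 and 4.5

**Theorem 4.4(1).** Here $L\asymp\ell$. For large $C$, condition (8) follows from $B\ge CB_*$ and (9). If $q\ge1$, then $k\Delta\le\sqrt v/\sigma\le1$, and (a) holds. If $q\le1$, then $\sigma^2/v\le q^2N_*$, and (b) holds.

We have $3LM\le B$ and $2n+2LM\le N$, so Theorem 4.3 gives (ii). Since $B<6LM$, a window of length $B$ contains at most six frame ends. Theorem 4.2 then gives (i).

**Theorem 4.5(1), first case.** Cut the stream into frames of length $M=\lfloor B/2\rfloor$. Let $\hat m_f$ be the last iterate of R-SGD restarted on frame $f$, with steps $1,\frac12,\dots,\frac1M$. Raise an alarm at the end of frame $f\ge3$ if $d(\hat m_f,\hat m_{f-2})\ge\Delta/2$.

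If the laws in frame $f$ share the Karcher mean $m$, then (10) gives $\mathbb P(d(\hat m_f,m)\ge\Delta/4)\le16N_*/M$. A window of length $B$ contains at most four frame ends, which bounds the false alarm probability. For detection, compare the two frames adjacent to the one containing $t_r$. For large $C$, the detector is reliable and specific.

**Theorem 4.5(1), second case.** Use (4)–(6) with $n=\lfloor N/6\rfloor$, $L=1$, $M=\lfloor B/3\rfloor$ and the single anchor $a=y_n$. Raise an alarm if $\langle u,z_1\rangle\ge\Delta^2/4$.

For every stream covered by Definitions 1 and 2, the training laws have Karcher mean $m_1$. By (10), $r=d(a,m_1)\le\Delta/(40\theta)$ with probability $1-O(1/C)$. Condition on such an anchor. By (9), $\sqrt{1+q}\,r\le\sqrt v/20\le\sigma/20$.

- If $\delta=0$, then $G(m_1)=0$, and Lemma A.2 gives $\|G(a)\|\le\Delta/4$. Wherever $t_r$ lies, $\mathbb Eu$ and $\mathbb Ez_1$ are multiples of $G(a)$ with coefficients in $[0,1]$. Hence $\mathbb E\langle u,z_1\rangle\le\Delta^2/16$.
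- If $\delta\ge\Delta$, then $\|G(a)\|\ge3\delta/4$. For $\delta\le\sigma$, this is Lemma A.2. For $\delta>\sigma$, it follows from (2) and Lemma A.1, which give $\|G(a)\|\ge\delta-r-3\sqrt{1+q}\,r$. When $t_r$ lies in frame $f-2$, we get $\mathbb E\langle u,z_1\rangle=\|G(a)\|^2\ge9\delta^2/16$.

In both cases, Lemma A.1 and (9) show that
$$\|S_u\|_F+\|S_{z_1}\|_F\lesssim\frac{s+(1+q)\delta^2}M\lesssim\frac{\max\{\Delta,\delta\}^2}C.$$
By (12) and Chebyshev's inequality, each of these decisions is wrong with probability $O(1/C)$. A window contains at most six decisions, so a large $C$ suffices. ∎

### A.5. Lower bounds in Theorems 4.4 and 4.5

**The delay.** This part is the classical Gaussian argument. Take $\mathcal M=\mathbb R^p$ with $p=\lfloor s^2/v^2\rfloor$, and take $t_r=N+1$. Let $P_1=\mathcal N(0,vI)$ and $P_2=\mathcal N(\Delta\omega,vI)$, with $\omega$ uniform on $\{\pm p^{-1/2}\}^p$. Both laws lie in $\mathcal P$.

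Put $\gamma=B\Delta^2/v$. Under no change, the likelihood ratio of the mixture up to time $N+B$ has second moment
$$\cosh^p(\gamma/p)\le\exp\min\{\gamma,\gamma^2/(2p)\}.$$
By Cauchy–Schwarz, reliability forces this moment to be at least $9/(16\alpha)\ge e^{\ell/2}$. Thus $\gamma\ge\max\{\ell/2,\sqrt{p\ell}\}$, and $B\gtrsim B_*\ge s/\Delta^2$.

**The burn-in.** It remains to exclude two cases.

- **Case I:** the detector is reliable and $N\le c\bar\theta^2N_*$.
- **Case II:** the detector is specific, $N\le c\theta^2N_*$ and $B\le cN_*$. Since $B\le N$, this implies $B\le c\bar\theta^2N_*$.

The construction works as follows. Some samples pull the mean in a secret direction $w$. The others carry labels, and the geometry makes certain labels resist that pull. The change switches from resisting labels to non-resisting ones. Without decoding $w$, the two kinds cannot be told apart.

Put $T=N+B$, $\varsigma=\sigma/2$ and $r=C_1\Delta/\theta$, where the absolute constant $C_1$ is fixed in Step 1. Since $\Delta\le c\Delta_0$, for $c$ small enough we have
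$$kr\le1,\qquad(1+\theta)^2r\le\sqrt v/8.\tag{15}$$

**Step 1: a surface that resists.** Choose a smooth function $\Phi$ with $\Phi=1$ on $(-\infty,r/20]$, $0\le\Phi''\le k^2$ everywhere, and $\Phi''=k^2$ on $[r/10,\infty)$. For $\rho>0$,
$$0\le\Phi'(\rho)\le k^2\rho,\qquad\Phi'^2\le2k^2(\Phi-1)\le k^2\Phi^2.\tag{16}$$
Let $\varphi(\rho)=\Phi(\rho-0.8r)$, and let $\mathcal S$ be the plane with metric $d\rho^2+\varphi(\rho)^2dt^2$. It is a Hadamard surface with curvature $-\varphi''/\varphi\ge\kappa$. Define
$$\psi(\rho)=\tfrac12d_{\mathcal S}^2\big((\rho,0),(0,\varsigma)\big),\qquad h(\rho)=\psi(\rho)-\tfrac12(\rho^2+\varsigma^2),\qquad\nu=h'(r).$$
We claim that, for an absolute constant $c_0>0$,
$$c_0\theta r\le\nu\le\theta r.\tag{17}$$

Since $\varphi\ge1=\varphi(0)$, we have $h\ge0=h(0)$, so $h'(0)=0$. The line $t=0$ is a geodesic, and (1) gives $0\le h''\le\theta$ on $[0,r]$. This proves the upper bound and shows that $\nu\ge h(r)/r$.

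Let $(\rho(\tau),t(\tau))$, $0\le\tau\le1$, be the geodesic from $(r,0)$ to $(0,\varsigma)$. Its energy is $2\psi(r)$. Using $\int\dot\rho^2=r^2+\int(\dot\rho+r)^2$ and $\varphi^2\dot t^2\ge2\varsigma\dot t-\varsigma^2\varphi^{-2}$, we obtain
$$2h(r)\ge\int_0^1\Big[(\dot\rho+r)^2+\varsigma^2\big(1-\varphi(\rho)^{-2}\big)\Big]d\tau.$$
Let $\tau_0$ be the first time at which $\rho=0.95r$. Before $\tau_0$ we have $\varphi\ge1+k^2r^2/800$, and hence $1-\varphi^{-2}\ge k^2r^2/801$. Restrict the integral to $[0,\tau_0]$ and apply Cauchy–Schwarz:
$$\frac{2h(r)}{r^2}\ge\frac{(\tau_0-1/20)^2}{\tau_0}+\frac{q\tau_0}{3204}.$$
If $\tau_0\ge1/40$, the right side is $\gtrsim q$. Otherwise its first term is at least $1/(1600\tau_0)$, and the sum is $\gtrsim\sqrt q$. This proves (17).

Set $C_1=40/c_0$ and $A=2r+\nu$. By (15) and (17),
$$\nu\ge40\Delta,\qquad A\le3C_1\Delta/\bar\theta,\qquad(1+\theta)A\le\sqrt v/4\le\sigma/4.\tag{18}$$

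**Step 2: a code.** In Case I, let $\rho_t=A$ for all $t\le T$. In Case II, let $\rho_t=r$ for $t\le N$ and $\rho_t=A$ afterwards. Put $\beta_t=\sqrt2\rho_t/\sigma$. In both cases $\sum_{t\le T}\beta_t^2\le1/100$ if $c$ is small enough.

Let
$$J=\lceil10T^2+4\sigma^4/v^2\rceil,\qquad p=100J,\qquad I_0=\lceil e^{p/50}\rceil.$$
For $\omega\in\Omega=\{\pm p^{-1/2}\}^p$, let $\Pi_\omega$ be the law of sign vectors $\varepsilon_1,\dots,\varepsilon_T\in\{\pm1\}^p$ with independent entries and $\mathbb E\varepsilon_t=\beta_t\sqrt p\,\omega$. Let $\bar\Pi$ be the average of $\Pi_\omega$ over $\Omega$.

We claim that there are points $\omega_{\xi,i}\in\Omega$, indexed by *keys* $\xi\in\{0,1\}^J$ and by $i\le I_0$, such that
$$\langle\omega_{\xi,i},\omega_{\xi',i'}\rangle\le\frac12\ \text{ for distinct indices},\qquad2^{-J}\sum_\xi\operatorname{TV}\Big(\frac1{I_0}\sum_i\Pi_{\omega_{\xi,i}},\bar\Pi\Big)\le\frac1{20}.\tag{19}$$
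Draw them independently and uniformly. By Hoeffding's inequality, the first condition fails with probability at most $(2^JI_0)^2e^{-p/8}\le4e^{-0.065p}$.

For the second, let $\Pi_0$ be the uniform law on the sign vectors. For every $\omega$,
$$\sum_\varepsilon\frac{\Pi_\omega(\varepsilon)^2}{\Pi_0(\varepsilon)}=\prod_t(1+\beta_t^2)^p\le e^{p/100}.$$
For fixed $\varepsilon$, the average $I_0^{-1}\sum_i\Pi_{\omega_{\xi,i}}(\varepsilon)$ has mean $\bar\Pi(\varepsilon)$ and variance at most $I_0^{-1}\mathbb E_\omega\Pi_\omega(\varepsilon)^2$. By Cauchy–Schwarz, each total variation distance in (19) has expectation at most $\frac12(e^{p/100}/I_0)^{1/2}\le e^{-p/200}$. Since $p\ge4000$, both conditions hold with positive probability.

Fix such points. Define the unit vectors $w_{\xi,i}=(1,\omega_{\xi,i})/\sqrt2\in\mathbb R^{p+1}$, which we call *codewords*. Distinct codewords satisfy
$$0\le\langle w,w'\rangle\le3/4.\tag{20}$$
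A *label* is a pair $j=(l,\iota)\in\{1,\dots,J\}\times\{0,1\}$. It is *active* for $w_{\xi,i}$ if $\xi_l=\iota$. Each codeword has $J$ active and $J$ inactive labels. Let $W_j$ be the set of codewords for which $j$ is active.

**Step 3: the manifold.** Choose a smooth convex function $\chi$ that vanishes on $(-\infty,0.75r]$ and has $\chi(0.8r)=1$. Set
$$K_j=\Big\{y\in\mathbb R^{p+1}:\sum_{w\in W_j}\chi(\langle w,y\rangle)\le1\Big\},\qquad F_j(y)=\Phi\big(\operatorname{dist}(y,K_j)\big).$$
Let $\mathcal M=\mathbb R^{p+1}\times\mathbb R^{2J}$, with the metric
$$|dy|^2+\sum_jF_j(y)^2\,dt_j^2.$$

The set $K_j$ is closed and convex and contains $0$. Its boundary is a regular level set of a smooth convex function. Outside $K_j$, the distance to $K_j$ is therefore smooth. Its gradient is an outward normal, hence a non-negative combination of codewords. Its Hessian vanishes in the normal direction and has its other eigenvalues in $[0,1/\operatorname{dist}(y,K_j)]$. Since $\Phi$ is constant near zero, $F_j$ is smooth everywhere. By (16) and (20),
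$$0\preceq\operatorname{Hess}F_j\preceq k^2F_jI,\qquad0\le\langle\nabla F_i,\nabla F_j\rangle\le k^2F_iF_j.\tag{21}$$

Let $E_j=F_j^{-1}\partial_{t_j}$. Take orthonormal vectors $X=X_0+\sum_jX_jE_j$ and $Y=Y_0+\sum_jY_jE_j$, with $X_0,Y_0\in\mathbb R^{p+1}$. The only nonzero connection forms are $\pm(\partial F_j/\partial y_a)\,dt_j$. The structure equations give the sectional curvature of their plane as
$$-\sum_j\frac{\operatorname{Hess}F_j(Z_j,Z_j)}{F_j}-\sum_{i<j}\frac{\langle\nabla F_i,\nabla F_j\rangle}{F_iF_j}(X_iY_j-X_jY_i)^2,\qquad Z_j=Y_jX_0-X_jY_0.$$
We have $\sum_j|Z_j|^2+\sum_{i<j}(X_iY_j-X_jY_i)^2\le\|X\wedge Y\|^2=1$. By (21), the curvature lies in $[\kappa,0]$. The metric dominates the Euclidean one, so it is complete. Thus $\mathcal M$ is a Hadamard manifold. The *base* $\{t=0\}$ is an isometric copy of $\mathbb R^{p+1}$.

Let $o_j^\pm=(0,\pm\varsigma e_j)$. For $y$ in the base, put $\psi_j(y)=\frac12d^2(y,o_j^\pm)$, which does not depend on the sign. Comparison with the Euclidean metric gives
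$$\psi_j(y)\ge\tfrac12(|y|^2+\varsigma^2),\quad\text{with equality for }y\in K_j.\tag{22}$$

Suppose that $j$ is active for $w$. Then $K_j\subset\{y:\langle w,y\rangle\le0.8r\}$, and (20) shows that $\rho w\in K_j$ for all $\rho\le0.8r$. Hence $F_j(y)\ge\varphi(\langle w,y\rangle)$, with equality on the line $\mathbb Rw$.

Consequently, the map $(y,t)\mapsto(\langle w,y\rangle,t_j)$ from $\mathcal M$ to $\mathcal S$ does not increase lengths. The map $(\rho,t)\mapsto(\rho w,te_j)$ in the other direction preserves them. So $\psi_j(y)\ge\psi(\langle w,y\rangle)$, with equality on $\mathbb Rw$. Both sides are smooth, so their gradients agree on that line. In particular,
$$\nabla\psi_j(rw)=(r+\nu)w\qquad\text{if $j$ is active for $w$.}\tag{23}$$

**Step 4: the laws and their means.** Let $w=(1,\omega)/\sqrt2$ be a codeword and let $\rho\in\{r,A\}$. Let $D_{w,\rho}$ be the law of the base point $(\rho/\sqrt2,\ \varsigma\varepsilon/\sqrt p)$, where $\varepsilon$ has independent sign entries with $\mathbb E\varepsilon=(\sqrt2\rho/\sigma)\sqrt p\,\omega$. Its Euclidean mean and its Karcher mean both equal $\rho w$. Define
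$$Q_w^{\rm on}=\tfrac12D_{w,A}+\tfrac12\operatorname{Unif}\{o_j^\pm:j\text{ active for }w\},$$
and define $Q_w^{\rm off}$ in the same way with the inactive labels.

Both laws are invariant under the isometry $t\mapsto-t$, so their Karcher means lie in the base. Each mean minimizes
$$\tfrac12|y-Aw|^2+\frac1J\sum_j\psi_j(y)=\big|y-\tfrac A2w\big|^2+\Psi(y)+\text{const},\tag{24}$$
where the sum runs over the labels of that law, and $\Psi(y)=\frac1J\sum_j\psi_j(y)-\frac12(|y|^2+\varsigma^2)\ge0$. The minimizer $m$ therefore satisfies
$$\big|m-\tfrac A2w\big|\le\big|y-\tfrac A2w\big|\qquad\text{whenever }\Psi(y)=0.\tag{25}$$
Taking $y=0$ shows that $|m|\le A$ and $|m-Aw|\le A$.

For $Q_w^{\rm on}$, (23) shows that the gradient of (24) at $rw$ is $(2r+\nu-A)w=0$. Its Karcher mean is thus exactly $rw$.

For $Q_w^{\rm off}$, let $w^\circ=(-\frac12,\omega)$. By (19), $\langle w^\circ,w'\rangle\le0$ for every codeword $w'\ne w$. With (20), this shows that the ray $rw+\mathbb R_+w^\circ$ lies in $K_j$ for every inactive $j$. By (22), $\Psi$ vanishes on this ray.

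The angle between $w$ and $w^\circ$ has cosine $1/\sqrt{10}$. The point $\frac A2w=rw+\frac\nu2w$ is therefore at distance $\sqrt{0.9}\,\nu/2$ from the ray. By (25) and (18),
$$|m_{Q_w^{\rm off}}-rw|\ge(1-\sqrt{0.9})\,\nu/2\ge\nu/40\ge\Delta.\tag{26}$$

**Step 5: membership in $\mathcal P$.** All these laws are supported within distance $\sigma$ of the origin, so their Karcher variances are at most $\sigma^2$. It suffices to bound the Frobenius norms of their covariances by $v$. For $D_{w,r}$, this norm is at most $\varsigma^2/\sqrt p\le v$.

Let $m$ be the mean of $Q_w^{\rm on}$ or $Q_w^{\rm off}$. Under the component $D_{w,A}$, the operator $\mathbb E[\log_mx\otimes\log_mx]$ has Frobenius norm at most $\varsigma^2/\sqrt p+A^2$.

For the label component, the reflections in the coordinates $t_i$ show that
$$\log_mo_j^\pm=-\nabla\psi_j(m)\pm\lambda_jE_j,\qquad|\lambda_j|\le d(m,o_j^\pm)\le\sigma.$$
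Since $\nabla\psi_j(0)=0$, (1) gives $|\nabla\psi_j(m)|\le(1+\theta)A$. The cross terms cancel between the two signs. The Frobenius norm for this component is thus at most $(1+\theta)^2A^2+\sigma^2/\sqrt J$.

Both bounds are at most $v$, by (18) and the choice of $J$. The covariance is the average of the two operators, so all the laws lie in $\mathcal P$.

**Step 6: indistinguishability.** Draw $w=w_{\xi,i}$ uniformly and set $t_r=N+1$. Take $P_1=Q_w^{\rm on}$ in Case I and $P_1=D_{w,r}$ in Case II. In both cases $m_1=rw$. We compare two experiments.

- If $P_2=Q_w^{\rm on}$, the stream is i.i.d. given $w$ in Case I, and has constant Karcher mean in Case II. An alarm in $[N+1,T]$ has probability at most $\alpha\le1/4$.
- If $P_2=Q_w^{\rm off}$, this probability is at least $3/4$, by (26).

Both streams can be generated as follows. Draw $(\varepsilon_1,\dots,\varepsilon_T)\sim\Pi_{\omega_{\xi,i}}$. Independently, draw fair coins for the mixture components, fair signs, and uniform indices $l_1,\dots,l_T\in\{1,\dots,J\}$. A base sample at time $t$ is $(\rho_t/\sqrt2,\varsigma\varepsilon_t/\sqrt p)$. A label sample uses $(l_t,\xi_{l_t})$ under $Q_w^{\rm on}$ and $(l_t,1-\xi_{l_t})$ under $Q_w^{\rm off}$.

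By (19), the pair $(\xi,\varepsilon)$ is within total variation $1/20$ of a pair in which $\xi$ is uniform and independent of $\varepsilon\sim\bar\Pi$. Make this replacement in both experiments. Conditionally on any distinct indices $l_1,\dots,l_T$, the bits $\xi_{l_t}$ are now fair and independent, so the two streams have the same law. The indices fail to be distinct with probability at most $T^2/(2J)\le1/20$.

The two original laws of $(x_1,\dots,x_T)$ are therefore within total variation $3/20$. This contradicts the gap between $1/4$ and $3/4$, and completes the proofs of Theorems 4.4 and 4.5. ∎

### A.6. Proposition 5.1

For a $p$-dimensional subspace $V\subset\mathbb R^{2p}$ with orthogonal projector $\pi_V$, let $P_V$ be the law of $x=\exp(\sigma uu^\top)$, with $u$ uniform on the unit sphere of $V$. Put $m_V=\exp(\sigma\pi_V/p)$. Then
$$\log(m_V^{-1/2}xm_V^{-1/2})=\sigma(uu^\top-\pi_V/p).$$
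This matrix has mean zero, so $m_V$ is the Karcher mean. For traceless symmetric $Z$ on $V$, $\operatorname{Var}(u^\top Zu)=2\|Z\|_F^2/(p(p+2))$. Hence $\|\Sigma_{P_V}\|\le v$, $\operatorname{tr}\Sigma_{P_V}\le\sigma^2$ and $\|\Sigma_{P_V}\|_F\le\sigma\sqrt v$. So $P_V\in\mathcal P$.

Let $O$ be a Haar-distributed orthogonal matrix, and let $\vartheta=\arcsin(1/p)$. Set
$$V=\{O(z,0):z\in\mathbb R^p\},\qquad V'=\{O(z\cos\vartheta,z\sin\vartheta):z\in\mathbb R^p\}.$$
The matrix $m_V^{-1}m_{V'}$ splits into $p$ blocks of size two. Each has determinant $1$ and trace
$$2\cos^2\vartheta+2\sin^2\vartheta\cosh(\sigma/p)\ge e^{\sigma/p}/p^2.$$
Its eigenvalues are thus $e^{\pm\lambda}$, with $\lambda\ge\sigma/p-\log(2p^2)\ge\sigma/(2p)$. It follows that $d(m_V,m_{V'})=\sqrt{2p}\,\lambda\ge\Delta$.

Suppose that $T=N+B<p$. Compare the i.i.d. stream with law $P_V$ to the stream that switches to $P_{V'}$ at time $N+1$. Generate the directions $u_t$ by normalizing the images of independent standard Gaussian vectors $z_t\in\mathbb R^p$ under the two parametrizations above. In both experiments, the family of images is orthogonally invariant. It is therefore enough to compare their Gram matrices.

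Without a change, the Gram matrix $W$ has the Wishart density
$$f_0(W)\propto(\det W)^{(p-T-1)/2}e^{-\operatorname{tr}W/2}.$$
With the change, it is the matrix $W'$ obtained by multiplying the off-diagonal blocks of $W$, of sizes $N\times B$ and $B\times N$, by $\cos\vartheta$.

The matrix $W'$ is a convex combination of $W$ and its conjugate by $\operatorname{diag}(I_N,-I_B)$. So $\operatorname{tr}W'=\operatorname{tr}W$, and $\det W'\ge\det W$ by concavity of $\log\det$. The density $f_1$ of $W'$ thus satisfies
$$(\cos\vartheta)^{NB}f_1(W')=f_0(W)\le f_0(W').$$
The total variation distance between the experiments is at most $1-(\cos\vartheta)^{NB}\le NB/p^2\le1/4$. The detection probability is then at most $\alpha+1/4<3/4$, a contradiction. ∎

## B. Computational complexity

During training, Algorithm 1 performs one R-SGD step per sample. Afterwards it evaluates $R$ logarithm maps per sample and uses no parallel transport. It stores $R$ points and $O(RL)$ tangent vectors. With the parameters of Theorem 4.4, this is $O\big((1+q)\log(1/\alpha)\big)$ vectors, independently of $N$, $B$ and $\Delta$.
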